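# Optimal Bounds for Periodic Integrands and the Number of Pieces of a Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the integral of $\psi(\omega(x+y))$ over all copulas, where $\psi$ is periodic with $m\ge3$ maxima per period and the frequency $\omega$ is large. Under a Diophantine condition which holds almost everywhere, we show that a shuffle of $M$ is optimal if and only if an explicit scissors-congruence invariant vanishes. Otherwise no optimal copula has piecewise continuous densities on its support. Furthermore, we determine how closely a shuffle with $n$ pieces can approach the optimal bound. The gap has exact order $n^{-(3m-2)}$ for badly approximable parameters, and this order up to logarithms for almost all parameters. Finally, we apply the results to an extremal problem for uniformly distributed sequences.

## 1 Introduction

Many extremal problems with given marginals are solved by shuffles of $M$, the copulas obtained by cutting the unit interval into finitely many pieces and rearranging them. Hofer and Iacò [1] proved that this is always so for integrands which are constant on the cells of a rational grid, and they used such shuffles to approximate the optimal bound for continuous integrands. For $\sin(\pi(x+y))$ their computations suggested that two pieces suffice. Iacò, Thonhauser and Tichy [2] confirmed this, with the break point corrected to $0.7542$, by a method of Uckelmann [3]. Explicit extremal copulas for integrands coming from rank correlations have recently been found in [4, 5].

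We ask what becomes of this example when the sine is replaced by another periodic function. Can the optimum still be described by finitely many pieces? If not, how much is lost by allowing only $n$ of them?

The answer is arithmetic. Consider, for instance,
$$f(x,y)=-\prod_{j=0}^{2}\sin^2\pi\big(\omega(x+y)-a_j\big),\qquad (a_0,a_1,a_2)=(0,\sqrt[3]2,\sqrt[3]4). \tag{1}$$
For every large $\omega$ the optimal bound is $0$. A shuffle attains it exactly when $\omega\in\mathbb Z[\sqrt[3]2]$. If $\omega$ is half an odd integer, then the best shuffle with $n$ pieces misses the bound by an amount of exact order $n^{-7}$.

Several earlier results are close to ours. Mao, Wang and Wang [6] determined which two-point and equidistant three-point laws belong to a sum of two uniform variables, and they met divisibility conditions. Laczkovich [7] found four segments which carry a copula but no measurable matching. There the copula itself is elementary, since it is uniform on the segments. For a single rotation, our invariant is the condition for bounded remainder due to Kesten [8] and Oren [9]; see [10] for the relation to Hadwiger invariants.

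Our construction borrows two ideas from the solutions of Tarski's circle squaring problem [11, 12, 13]: averaging over boxes of growing size, and passing from real to integer flows, as done by Marks and Unger. Those works produce finitely many non-elementary pieces. Here the pieces must be intervals, and we have to count them. We are not aware of an earlier criterion for optimal shuffles in this setting, or of a sharp rate in terms of the number of pieces.

In the next section we derive the obstruction, construct nearly optimal shuffles and prove the matching lower bound. The third section contains the applications.

## 2 Main Results

We identify a copula with a probability measure on $[0,1]^2$ with uniform marginals, and we denote the set of copulas by $\mathcal C$; see [14].

**Definition 2.1 (Shuffles of $M$).** A copula is a *shuffle with $n$ pieces* if it is concentrated on the graph of a map of $[0,1]$ which is bijective up to finitely many points and is affine with slope $\pm1$ on each of $n$ intervals partitioning $[0,1]$.

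Let $\psi$ be a $1$-periodic $C^2$ function which attains its maximum at exactly $m=d+1$ points $a_0,\dots,a_d$ modulo $1$, with $\psi''(a_j)<0$. Put $A=\{a_0,\dots,a_d\}+\mathbb Z$. We use only the resulting estimate
$$\max\psi-\psi(s)\asymp\operatorname{dist}(s,A)^2. \tag{2}$$
For $\omega>0$ let $f(x,y)=\psi(\omega(x+y))$ and
$$\Delta_n=\max\psi-\sup\Big\{\int f\,dC:\ C\text{ is a shuffle with at most }n\text{ pieces}\Big\}.$$
The relevant arithmetic data are
$$\theta_j=a_0-a_j,\qquad \theta=(\theta_1,\dots,\theta_d),\qquad \Gamma=\mathbb Z+\sum_{j}\mathbb Z\theta_j,\qquad \sigma=a_0-\omega .$$

We write $\|x\|$ for the distance to the nearest integer and $e(x)=e^{2\pi ix}$. On $\mathbb T=\mathbb R/\mathbb Z$ let $\tau_ah(x)=h(x-a)$ and $z_j=\tau_{\theta_j}$. Step functions are right-continuous and have finitely many jumps.

For $a\ge0$ let $\chi_a(x)$ be the number of points of $x+\mathbb Z$ in $[0,a[$. For $a<0$ let it be minus the number of such points in $[a,0[$. Then
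$$Q(a,b):=(\tau_b-1)\chi_a=\chi_{a+b}-\chi_a-\chi_b$$
is symmetric in $a,b$, depends only on $a,b$ modulo $1$, and satisfies $|Q|\le1$. Moreover,
$$Q(a,b)=Q(a,b')+\tau_{b'}Q(a,b-b'). \tag{3}$$

Suppose that a copula $C$ satisfies $\int f\,dC=\max\psi$. Then it is concentrated on the finitely many segments $\omega(x+y)\in A$, and on each of them it has a density with respect to $dx$, bounded by $1$. We call these the *densities of $C$*.

Multiply both coordinates and the total mass by $\omega$, and put $y'=a_0-y$. The marginals of $x$ and $y'$ become Lebesgue measure on $[0,\omega[$ and $[\sigma,\sigma+\omega[$, and $x+y\equiv a_j$ becomes $y'\equiv x+\theta_j$ modulo $1$. Let $w_j(x)$ be the sum of the densities on the segments of class $j$, taken over all points of $x+\mathbb Z$. Almost everywhere we have
$$\sum_{j=0}^dw_j=\chi_\omega,\qquad\sum_{j=0}^d\tau_{\theta_j}w_j=\tau_\sigma\chi_\omega. \tag{4}$$
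Subtraction gives
$$\operatorname{div}w:=\sum_{j=1}^d(z_j-1)w_j=Q(\omega,\sigma). \tag{5}$$

**Theorem 2.1.** *Let $\int f\,dC=\max\psi$. Suppose that the densities of $C$ are piecewise continuous, with one-sided limits, or are of bounded variation. Then $\omega\in\Gamma$ or $\sigma\in\Gamma$. In particular, this holds if $C$ is a shuffle.*

*Proof.* The $w_j$ have one-sided limits and absolutely summable jumps, and (5) holds for the one-sided limits. The jumps of $(z_j-1)w_j$ add up to zero on every coset of $\Gamma$. Hence so do those of $Q(\omega,\sigma)$. These are $-1$ at $0$ and at $\omega+\sigma$, and $+1$ at $\omega$ and at $\sigma$. The coset $\Gamma$ contains $0$, so it must contain $\omega$ or $\sigma$. ∎

Conversely, integer solutions of (4) can be assembled into rearrangements. We allow arbitrary shifts, which will be needed for the approximation.

**Lemma 2.1.** *Let $t_c$ be finitely many real numbers, and let $w_c\ge0$ be integer-valued Borel functions on $\mathbb T$ with*
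$$\sum_c w_c=\chi_\omega,\qquad\sum_c\tau_{t_c}w_c=\tau_\sigma\chi_\omega\qquad\text{a.e.}$$
*Then there are a measure-preserving bijection $y$ of $[0,\omega]$, up to null sets, and a partition into sets $B_c$ of measure $\int w_c$, such that $x+y(x)\equiv a_0-t_c$ on $B_c$.*

*If the $w_c$ are step functions with $q$ jumps in total, then $y$ defines, after rescaling, a shuffle with $O(q+1)$ pieces. The constant depends only on $\omega$ and the number of shifts.*

*Proof.* List the points of $[0,\omega[$ lying over $x\in\mathbb T$ in increasing order. Label them by the pairs $(c,i)$ with $1\le i\le w_c(x)$, in lexicographic order. In the same way, label the points of $[\sigma,\sigma+\omega[$ over $x'$ by the pairs $(c,i)$ with $1\le i\le w_c(x'-t_c)$.

Send the point with label $(c,i)$ over $x$ to the point $y'$ with the same label over $x+t_c$. This is a bijection and a translation on each of finitely many Borel sets, so it preserves measure. For step functions it is locally a translation outside $O(q+1)$ points. Put $y=a_0-y'$. ∎

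With fewer than three maxima, general copulas reach the bound $\max\psi$ only when shuffles do.

**Proposition 2.1.** *Let $m\le2$. If some copula satisfies $\int f\,dC=\max\psi$, then so does some shuffle.*

*Proof.* For $m=1$, apply Lemma 2.1 to $w_0=\chi_\omega$. For $m=2$ write $Q=Q(\omega,\sigma)$ and put
$$w(x)=\sup_{k\ge0}\Big(-\sum_{0\le i<k}Q(x-i\theta_1)\Big).$$
Iterating (5) gives $0\le w\le w_1\le\chi_\omega$ a.e. Also $w\ge z_1w-Q$, and both sides have the same integral. Thus $(z_1-1)w=Q$ a.e.

If $\theta_1$ is rational, the sums over a period vanish, so $w$ is a step function. If $\theta_1$ is irrational, one of the partial sums equals the essential maximum of the integer-valued function $w$ on an arc. Hence $w$ is a.e. constant on that arc. Finitely many translates of the arc by multiples of $\theta_1$ cover $\mathbb T$, so the equation shows that $w$ is a.e. equal to a step function. In both cases Lemma 2.1 applies to $\chi_\omega-w$ and $w$. ∎

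From now on let $m\ge3$, that is, $d\ge2$. Fix $\beta\ge0$ and put
$$\ell(r)=(\log(e+r))^\beta,\qquad E(r)=\ell(r)^{d^2}.$$
We assume that, for some $c>0$,
$$\|v\cdot\theta\|\ge \frac{c}{|v|^{d}\,\ell(|v|)}\qquad\text{for all }v\in\mathbb Z^d\setminus\{0\}. \tag{D}$$
We call a real number $x$ *non-resonant* if, for some $c_x>0$,
$$\|x-v\cdot\theta\|\ge \frac{c_x}{(1+|v|)^{d}\,\ell(|v|)}\qquad\text{for all }v\in\mathbb Z^d.$$

The case $\beta=0$ is that of badly approximable numbers, and then $E=1$. For $\beta=2$, the Borel–Cantelli lemma shows that almost every $\theta$ satisfies (D), and that almost every $x$ is then non-resonant. For any $\beta$, a rational number $p/q\notin\mathbb Z$ is non-resonant, because $q\|p/q-v\cdot\theta\|\ge\|qv\cdot\theta\|$.

In the next two lemmas the implied constants depend only on $\theta$, $\beta$ and the constants in these conditions. The first lemma is a standard transference argument.

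**Lemma 2.2.** *Assume (D), and let $R\ge1$.*

*(a) An arc of length $\lambda$ contains $v\cdot\theta$ for $\lesssim1+\lambda R^d\ell(R)$ vectors $v\in\mathbb Z^d$ with $|v|\le R$.*

*(b) For every $x$ there is $v\in\mathbb Z^d$ with $|v|\le C_0RE(R)$ and $\|x-v\cdot\theta\|\lesssim R^{-d}E(R)$, where $C_0$ does not depend on $x$ or $R$.*

*(c) If $\omega$ and $\sigma$ are non-resonant, then there is an integer $\xi\ge1$ with*
$$\xi\lesssim R^dE(R),\qquad\max_j\|\xi\theta_j\|\lesssim E(R)/R,\qquad\|\xi\omega\|,\ \|\xi\sigma\|\gtrsim E(R)^{-2}.$$

*Proof.* Part (a) holds because the points are $\gtrsim R^{-d}/\ell(R)$ apart.

Consider the unimodular lattice and its dual
$$\Lambda=\{(v/R,\ R^d(v\cdot\theta+k))\},\qquad\Lambda^*=\{(R(q-\xi\theta),\ \xi R^{-d})\},$$
where $v,q\in\mathbb Z^d$ and $k,\xi\in\mathbb Z$. By (D), the nonzero vectors of $\Lambda$ have length $\gtrsim1/\ell(R)$. A unimodular lattice has a basis whose product of lengths is bounded in terms of the dimension [15]. So $\Lambda$ has a basis of vectors of length $\lesssim\ell(R)^d$. By Cramer's rule, the vectors of the dual basis have length $\lesssim E(R)$.

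Rounding the coordinates of $(0,R^dx)$ in this basis gives (b).

If $x$ is non-resonant, the point $(0,R^dx)$ has distance $\gtrsim1/\ell(R)$ from $\Lambda$. Hence one of its coordinates has distance $\gtrsim E(R)^{-2}$ from $\mathbb Z$. This coordinate equals $\xi x$, where $\xi$ belongs to a vector of the dual basis. Thus $|\xi|$ and $\|\xi\theta_j\|$ satisfy the required bounds.

Let $\xi_1$ and $\xi_2$ be obtained in this way for $\omega$ and $\sigma$, with $\|\xi_1\omega\|,\|\xi_2\sigma\|\ge\kappa$. For one of the integers $\xi=\xi_1,\ \xi_2,\ \xi_1+\xi_2$, both $\|\xi\omega\|$ and $\|\xi\sigma\|$ are at least $\kappa/2$. Its absolute value proves (c). ∎

The following lemma is the core of the construction. It solves (5) up to a very small remainder, with uniformly bounded integer functions which have few jumps.

**Lemma 2.3.** *Assume (D). There is a constant $B_1$, independent of $\omega$ and $\sigma$, with the following properties.*

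*(a) For $K\ge1$ and $R=2^K$ there are an arc $J$, a number $b$, and integer-valued step functions $F_1,\dots,F_d$ such that*
$$\operatorname{div}F=Q(\omega,\sigma)-(\tau_b-1)\mathbf 1_J,\qquad |F_j|\le B_1,\qquad |J|,\ |b|\lesssim R^{-d}E(R).$$
*The $F_j$ have $\lesssim RE(R)^{O(1)}$ jumps. If $\omega\in\Gamma$ or $\sigma\in\Gamma$, then $b|J|=0$ for large $K$.*

*(b) The equation $\operatorname{div}F=Q(\omega,\sigma)$ has an integer-valued Borel solution a.e. with $|F_j|\le B_1$.*

*Proof.* We write $E_k=E(2^k)$, and we let Laurent polynomials in $z_1,\dots,z_d$ act on functions on $\mathbb T$.

*Step 1: an integer solution.* Write
$$\omega\equiv u_k\cdot\theta+\omega_k,\qquad\sigma\equiv v_k\cdot\theta+\sigma_k\pmod 1,\qquad|\omega_k|,|\sigma_k|\le\tfrac12.$$
We take $u_0=v_0=0$. For $k\ge1$ we take vectors $u_k,v_k$ of length at most $C_02^kE_k$ which minimize $|\omega_k|$ and $|\sigma_k|$. By Lemma 2.2(b), $|\omega_k|,|\sigma_k|\lesssim2^{-dk}E_k$.

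Put $Q_k=Q(\omega_k,\sigma_k)$, so that $Q_0=Q(\omega,\sigma)$. Using (3) twice and the symmetry of $Q$, we obtain
$$Q_k-Q_{k+1}=(z^{v_{k+1}-v_k}-1)\,\tau_{\sigma_{k+1}}\chi_{\omega_k}+(z^{u_{k+1}-u_k}-1)\,\tau_{\omega_{k+1}}\chi_{\sigma_{k+1}}.$$
Each term has the form $(z^v-1)\chi$, where $|v|\lesssim2^kE_k$ and $\pm\chi$ is the indicator of an arc of length $\lesssim2^{-dk}E_k$. Now
$$z^v-1=\sum_j(z_j-1)Z_j,\qquad Z_j=z_1^{v_1}\cdots z_{j-1}^{v_{j-1}}\,\frac{z_j^{v_j}-1}{z_j-1}.$$
The polynomial $Z_j$ has $|v_j|$ coefficients $\pm1$, whose exponents lie on a line parallel to the $j$-th axis. Let $G^k_j$ be the sum of the two functions $Z_j\chi$. Then $G^k$ is integer-valued, has $\lesssim2^kE_k$ jumps, and satisfies
$$\operatorname{div}G^k=Q_k-Q_{k+1}.$$

The sum $G=\sum_{k<K}G^k$ has divergence $Q_0-Q_K$. However, it need not be bounded uniformly in $K$, since the scales overlap. We correct this by averaging.

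*Step 2: averaging.* For a power of two $H$ let
$$V_H=\prod_j\frac{1+z_j+\dots+z_j^{H-1}}H.$$
Define $P^1_j=0$ and
$$P_j^{2H}=P_j^H-\tfrac12V_H\,(1+z_j+\dots+z_j^{H-1})\prod_{i<j}\frac{1+z_i^H}2.$$
Since $V_{2H}=V_H\prod_j\frac12(1+z_j^H)$, telescoping gives
$$\sum_j(z_j-1)P_j^H=1-V_H. \tag{6}$$
The exponents of $P^H_j$ lie in $[0,H[^d$, and the coefficients of $P_j^{2H}-P_j^H$ have modulus at most $H^{1-d}/2$. As $d\ge2$, the coefficients of $P_j^{H'}-P_j^H$ have modulus at most $H^{1-d}$ whenever $H'\ge H$. The same bound holds for the coefficients of $V_HZ_j$, because a line parallel to an axis meets the box in at most $H$ points.

Let $H_k$ be the least power of two with
$$H_k\ge E_k^{d+2}\,2^{\min(k,K-k)/(2d)}.$$
Then $H_k\asymp H_{k-1}$ and $H_k\lesssim2^k$. Define the antisymmetric arrays
$$h^k_{ij}=P_j^{H_k}G_i^k-P_i^{H_k}G_j^k,\qquad h=\sum_{k<K}h^k,$$
and put $(\operatorname{curl}h)_i=\sum_j(z_j-1)h_{ij}$. Antisymmetry implies $\operatorname{div}\operatorname{curl}h=0$. By (6),
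$$G^k-\operatorname{curl}h^k=V_{H_k}G^k+P^{H_k}(Q_k-Q_{k+1}).$$
Summation by parts yields
$$G-\operatorname{curl}h=\sum_{k=0}^{K-1}V_{H_k}G^k+\sum_{k=1}^{K-1}(P^{H_k}-P^{H_{k-1}})Q_k+P^{H_0}Q_0-P^{H_{K-1}}Q_K. \tag{7}$$

Consider the terms with index $k$ in the two sums. In each of them, a polynomial with coefficients $\lesssim H_k^{1-d}$ and exponents $\lesssim2^kE_k$ acts on a function which is bounded by $1$ and supported on an arc of length $\lesssim2^{-dk}E_k$. By Lemma 2.2(a), only $\lesssim E_k^{d+2}$ monomials contribute at a given point. These terms are therefore
$$\lesssim E_k^{d+2}H_k^{1-d}\le2^{-\min(k,K-k)/(2d)},$$
and their sum is bounded uniformly in $K$.

The term $P^{H_0}Q_0$ is bounded because $H_0\lesssim1$. In the last term the coefficients are at most $1$, the exponents are $\lesssim E_K^{d+2}$, and the arc has length $\lesssim2^{-dK}E_K$. By Lemma 2.2(a) it is bounded as well. Hence (7) is uniformly bounded.

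*Step 3: rounding.* Put $\tilde h_{ij}=\lfloor h_{ij}\rfloor$ for $i<j$, extend antisymmetrically, and define
$$F=G-\operatorname{curl}\tilde h=(G-\operatorname{curl}h)+\operatorname{curl}(h-\tilde h).$$
The first expression shows that $F$ is integer-valued with divergence $Q_0-Q_K$. The second shows that $F$ is uniformly bounded. Rounding creates no new jumps, so the number of jumps of $F$ is
$$\lesssim\sum_{k<K}H_k^d\,2^kE_k\lesssim E_K^{O(1)}\sum_{k<K}2^{(K-k)/2}2^k\lesssim RE_K^{O(1)}.$$

Finally, $Q_K=(\tau_b-1)\mathbf 1_J$ with $|J|=|\omega_K|$ and $|b|=|\sigma_K|$. For $\omega_K\ge0$ this is the definition of $Q$. For $\omega_K<0$ take $J=[\omega_K,0[\,+\,\sigma_K$ and $b=-\sigma_K$. If $\omega\in\Gamma$ or $\sigma\in\Gamma$, then $\omega_K\sigma_K=0$ for large $K$. This proves (a).

*Step 4: the limit.* For (b), replace $\min(k,K-k)$ by $k$ in the definition of $H_k$. The functions $G^k$, $h^k$, $Q_k$ and $P^{H_{k-1}}Q_k$ vanish outside a set of measure
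$$\lesssim H_k^d\,2^kE_k\cdot2^{-dk}E_k\lesssim2^{-k/2}E_k^{O(1)}.$$
By the Borel–Cantelli lemma, at almost every point only finitely many of them are nonzero. So we may let $K\to\infty$ in (7), where the last term disappears, and round as before. ∎

In the remaining statements, the implied constants may also depend on $\psi$ and $\omega$.

**Theorem 2.2.** *Let $m\ge3$ and assume (D). There is $\omega_0$, depending only on $\theta$, such that the following hold for all $\omega\ge\omega_0$.*

*(i) We have $\max_{C\in\mathcal C}\int f\,dC=\max\psi$. The maximum is attained by a copula concentrated on the graph of a measure-preserving bijection.*

*(ii) A shuffle of $M$ is optimal if and only if $\omega\in\Gamma$ or $\omega-a_0\in\Gamma$. In all other cases, no optimal copula has densities which are piecewise continuous or of bounded variation.*

*(iii) For all $n\ge2$,*
$$\Delta_n\lesssim n^{-(3m-2)}(\log n)^{O(\beta)}.$$

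*Proof.* Take $F$, $J$ and $b$ from Lemma 2.3(a). We remove the remainder by carrying the arc $J$ forwards with a slightly wrong shift and backwards with the correct one. Put
$$r=\lceil R/E(R)^2\rceil,\qquad\theta_*=\theta_1+b/r,$$
$$w_*=\sum_{0\le i<r}\mathbf 1_{J+i\theta_*},\qquad w'=\sum_{0\le i<r}\mathbf 1_{J+b+i\theta_1}.$$
At a given point, the contributing indices $i$ have $i\theta_1$ in an arc of length $|J|+|b|\lesssim R^{-d}E(R)$. By Lemma 2.2(a), both functions are bounded by a constant $B_2$ which is independent of $K$, $\omega$ and $\sigma$. The sums telescope to
$$(\tau_{\theta_*}-1)w_*-(z_1-1)w'=(\tau_b-1)\mathbf 1_J. \tag{8}$$

Let $B\ge B_1+B_2$ be an integer and $\omega_0=(2d+1)B$. Define
$$w_1=B+F_1-w',\qquad w_j=B+F_j\quad(2\le j\le d),\qquad w_0=\chi_\omega-w_*-\sum_{j=1}^dw_j.$$
These are nonnegative integer-valued step functions. By (8) and Lemma 2.3(a), the functions $w_0,\dots,w_d,w_*$ satisfy the hypotheses of Lemma 2.1 with the shifts $\theta_0,\dots,\theta_d,\theta_*$.

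We obtain a shuffle with $\lesssim RE(R)^{O(1)}$ pieces. It satisfies $x+y(x)\in A$ outside a set of measure $r|J|$, on which the distance to $A$ is at most $|b|/r$. By (2), it misses $\max\psi$ by
$$\lesssim r|J|\,(b/r)^2\lesssim R^{-3d-1}E(R)^5.$$
Choosing $K$ as large as $n$ pieces permit gives (iii), since $3d+1=3m-2$.

For (i), use the solution from Lemma 2.3(b), put $w_*=w'=0$, and apply Lemma 2.1.

If $\omega\in\Gamma$ or $\sigma\in\Gamma$, then $b|J|=0$ for large $K$, and the shuffle constructed above is optimal. The rest of (ii) follows from (i) and Theorem 2.1. ∎

The next theorem shows that no other choice of pieces, of either slope, does essentially better.

**Theorem 2.3.** *Let $m\ge3$, assume (D), and let $\omega$ and $\omega-a_0$ be non-resonant. Then, for all $n\ge2$,*
$$\Delta_n\gtrsim n^{-(3m-2)}(\log n)^{-O(\beta)}.$$

*Proof.* Let $y(x)$ be the map of a shuffle with at most $n$ pieces, rescaled to $[0,\omega]$. Put
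$$S(x)=x+y(x),\qquad D=\int_0^\omega\operatorname{dist}(S(x),A)^2\,dx.$$
By (2), it suffices to bound $D$ from below.

Let $\xi\ge1$ be an integer and $\eta=\max_j\|\xi\theta_j\|$. Since $y$ preserves measure,
$$I:=\int_0^\omega\big[e(\xi y(x))-e(\xi(a_0-x))\big]dx=\frac{(1-e(\xi\sigma))(e(\xi\omega)-1)}{2\pi i\xi}. \tag{9}$$
The integrand equals $e(-\xi x)\big(e(\xi S)-e(\xi a_0)\big)$, and
$$|e(\xi S)-e(\xi a_0)|\le2\pi\big(\eta+\xi\operatorname{dist}(S,A)\big). \tag{10}$$

Let a piece of length $\lambda$ contribute $I'$ to $I$ and $D'$ to $D$. We claim that
$$|I'|\lesssim\eta/\xi+(\xi D')^{1/2}. \tag{11}$$
There are three cases.

- If $\lambda\le1/\xi$, then (11) follows from (10) and the Cauchy–Schwarz inequality.
- If $\lambda>1/\xi$ and the slope is $-1$, then $S$ is constant, at distance $\delta=(D'/\lambda)^{1/2}\le(\xi D')^{1/2}$ from $A$. The integral of $e(-\xi x)$ over an interval has modulus at most $1/(\pi\xi)$. So (10) gives $|I'|\le2(\eta/\xi+\delta)$.
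- If $\lambda>1/\xi$ and the slope is $+1$, then integrating the two exponentials in (9) separately gives $|I'|\le2/(\pi\xi)$. Here $S$ moves with speed $2$, and $A$ has only $m$ points per period. Hence $D'\gtrsim\xi^{-3}$, and again (11) holds.

Summing (11) over the pieces and using (9), we obtain
$$\|\xi\omega\|\,\|\xi\sigma\|\lesssim n\eta+(n\xi^3D)^{1/2}. \tag{12}$$

Let $R$ be the least power of two with $R\ge C_1nE(R)^5$, where $C_1$ is a large constant. Then $R\lesssim n(\log n)^{O(\beta)}$. Take $\xi$ from Lemma 2.2(c). The left side of (12) is $\gtrsim E(R)^{-4}$, whereas $n\eta\lesssim E(R)^{-4}/C_1$. For large $C_1$ this term can be absorbed, and therefore
$$D\gtrsim\frac{1}{n\,\xi^3E(R)^8}\gtrsim\frac1{n\,R^{3d}E(R)^{11}}.$$
This is the asserted bound. ∎

Taking $\beta=0$ and $\beta=2$ in Theorems 2.2 and 2.3 gives the rate of convergence.

**Corollary 2.1.** *Let $m\ge3$.*

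*(a) If $\theta$ satisfies (D) with $\beta=0$, and $\omega\ge\omega_0$ and $\omega-a_0$ are non-resonant, then*
$$\Delta_n\asymp n^{-(3m-2)}.$$

*(b) For almost every $\theta$, every $\psi$ with this difference vector, and almost every $\omega\ge\omega_0$, no shuffle is optimal and*
$$n^{-(3m-2)}(\log n)^{-O(1)}\lesssim\Delta_n\lesssim n^{-(3m-2)}(\log n)^{O(1)}.$$

## 3 Applications

We return to the integrand (1), for which $m=3$ and $\Gamma=\mathbb Z[\sqrt[3]2]$. A nonzero element $k+v_1\sqrt[3]2+v_2\sqrt[3]4$ has norm at least $1$ in absolute value. If its modulus is at most $1/2$, its two other conjugates are $O(|v|)$. Hence (D) holds with $\beta=0$.

Throughout this section, $\omega=N+\frac12$ with a large integer $N$. Then $\omega$ and $\sigma=-\omega$ are rational non-integers, and so they are non-resonant.

### 3.1 Uniform Distribution Theory

Fialová and Strauch [16] studied the largest possible value of
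$$\limsup_{L\to\infty}\frac1L\sum_{k=1}^Lf(x_k,y_k) \tag{13}$$
over pairs of uniformly distributed sequences. Every limit of the empirical measures of such a pair is a copula, and every copula arises by independent sampling. So the largest value is the optimal bound over $\mathcal C$. In [1], extremal pairs are produced by setting $y_k=T(x_k)$, where $T$ is the map of an optimal shuffle.

For the trigonometric polynomial (1), this recipe cannot reach the optimum. By Theorem 2.2, the largest value of (13) is $0$. By Corollary 2.1, the best value obtainable from a map $T$ with $n$ pieces lies between $-C'n^{-7}$ and $-c'n^{-7}$, for positive constants $c'$ and $C'$. By Proposition 2.1, three is the least number of maxima per period for which a copula can attain $\max\psi$ while no shuffle does.

The same conclusions hold for an ordinary polynomial in $x+y$ with rational coefficients, namely
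$$-\prod_{k=-1}^{2N+1}\Big[(s-k)\big((s-k)^3-2\big)\big((s-k)^3-4\big)\Big]^2,\qquad s=\omega(x+y).$$
Indeed, its zeros in $[0,2\omega]$ are the points of $A$ in this interval, and they are double. Thus (2) holds on the range of $s$, which is all that the proofs use.

### 3.2 Equidistant Partitions

The assignment method of [1] produces shuffles with $n$ pieces of equal length. For (1), this restriction changes the order of the error. We use the notation of the proof of Theorem 2.3.

On a piece of slope $-1$, the constant value of $S$ lies in $\frac1{2n}\mathbb Z$. If the nearest point of $A$ is not an integer, its distance from $S$ is therefore at least $\min_{j=1,2}\|2na_j\|/(2n)$. On a piece of slope $+1$, the mean of $\operatorname{dist}(S,A)^2$ is $\gtrsim n^{-2}$.

Let $\mu$ be the total length of the pieces of these two kinds. On all other pieces the nearest point of $A$ is an integer, so (9) with $\xi=1$ gives
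$$2/\pi\le2\mu+2\pi(\omega D)^{1/2}.$$
Hence $\mu\gtrsim1$ or $D\gtrsim1$. In both cases the shuffle misses the optimal bound by
$$\gtrsim n^{-2}\min_{j=1,2}\|2na_j\|^2.$$
By Weyl's equidistribution theorem, this is $\gtrsim n^{-2}$ for a set of $n$ of positive density. A free choice of the break points gives $n^{-7}$.

## 4 Conclusions

For periodic integrands with at least three maxima in Diophantine position and large frequency, the existence of an optimal shuffle is decided by two congruences. It fails for almost every frequency, although an optimal rearrangement always exists. The typical loss from using $n$ intervals has the exponent $3m-2$.

We have not computed the threshold $\omega_0$, and we have not determined the logarithmic factor for almost all parameters. It would also be interesting to know whether a real analytic function of $x+y$ whose graph has no line tangent at three points always admits an optimal copula with finitely many analytic pieces.

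## References

1. Hofer, M., Iacò, M.R.: Optimal bounds for integrals with respect to copulas and applications. J. Optim. Theory Appl. **161**, 999–1011 (2014); arXiv:1401.1602
2. Iacò, M.R., Thonhauser, S., Tichy, R.F.: Distribution functions, extremal limits and optimal transport. Indag. Math. **26**, 823–841 (2015); arXiv:1502.06839
3. Uckelmann, L.: Optimal couplings between one-dimensional distributions. In: Distributions with Given Marginals and Moment Problems, Kluwer, Dordrecht (1997)
4. Ansari, J., Rockel, M.: The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176 (2026)
5. Ansari, J., Rockel, M., Steinmaßl, S.: The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890 (2026)
6. Mao, T., Wang, B., Wang, R.: Sums of standard uniform random variables. J. Appl. Probab. **56**, 918–936 (2019)
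7. Laczkovich, M.: Closed sets without measurable matching. Proc. Amer. Math. Soc. **103**, 894–896 (1988)
8. Kesten, H.: On a conjecture of Erdős and Szüsz related to uniform distribution mod 1. Acta Arith. **12**, 193–212 (1966)
9. Oren, I.: Admissible functions with multiple discontinuities. Israel J. Math. **42**, 353–360 (1982)
10. Grepstad, S., Lev, N.: Sets of bounded discrepancy for multi-dimensional irrational rotation. Geom. Funct. Anal. **25**, 87–133 (2015)
11. Laczkovich, M.: Equidecomposability and discrepancy; a solution of Tarski's circle-squaring problem. J. Reine Angew. Math. **404**, 77–117 (1990)
12. Grabowski, Ł., Máthé, A., Pikhurko, O.: Measurable circle squaring. Ann. of Math. **185**, 671–710 (2017)
13. Marks, A.S., Unger, S.T.: Borel circle squaring. Ann. of Math. **186**, 581–605 (2017)
14. Nelsen, R.B.: An Introduction to Copulas, 2nd edition. Springer, New York (2006)
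15. Cassels, J.W.S.: An Introduction to the Geometry of Numbers. Springer, Berlin (1959)
16. Fialová, J., Strauch, O.: On two-dimensional sequences composed by one-dimensional uniformly distributed sequences. Unif. Distrib. Theory **6**(1), 101–125 (2011)
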